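# THE REMAINDER IN RISSANEN'S BOUND FOR CODE LENGTH

Claude

*Autonomous unpublished manuscript*

Rissanen showed that if the $k$ parameters of a class of random processes have asymptotically normal estimates with uniformly summable tail probabilities, then every sequential code has mean redundancy at least $(k/2)\log n-o(\log n)$ at almost every parameter. For measurably parametrized classes, we show that the same assumptions give the remainder $(1+o(1))\log\log n$. The coefficient 1 is best possible for every $k$, even among stationary ergodic processes. If instead the normalized estimation errors are stochastically dominated by a variable $\xi\ge1$ with $E\log\xi<\infty$, the worst-case remainder is $\log E\min(\xi^k,\log n)$ to within $O(\log\log\log n)$, and it is bounded precisely when $E\xi^k<\infty$. The lower bounds extend, with $s\le k$ in place of $k$, to all parameters outside a set of zero $s$-dimensional Hausdorff measure. Finally, when $E\xi^k<\infty$ or the observations are i.i.d., any estimate with a nondegenerate normal limit yields a constant term of the Clarke–Barron form, without smoothness assumptions.

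*Key words and phrases.* Redundancy, minimum description length, universal coding, integral test, Hausdorff measure.

**1. Introduction.** A code that does not know the parameters of a model has to pay for learning them. The minimum description length principle charges $(k/2)\log n$ for $k$ parameters and $n$ observations. The ground for regarding this charge as unavoidable is Theorem 1 of Rissanen (1986), which strengthened Rissanen (1984). It assumes estimates that obey the central limit theorem and have uniformly summable tail probabilities, and it concludes that the mean redundancy of any sequential code satisfies

$$D_n(\theta)\ge \frac k2\log n-o(\log n) \tag{1.1}$$

for almost every $\theta$. Neither independence, stationarity nor smoothness is required. The size of the remainder is left open, and our object is to determine it in the same generality.

Later work has developed (1.1) in several directions. Merhav and Feder (1995) gave a version for general classes in terms of channel capacity. Barron and Hengartner (1998) used a bound of this type to show that superefficiency is confined to a null set. Ploberger and Phillips (2003) treated nonstationary time series, and Takahashi (2004) related the coefficient of $\log n$ to Kolmogorov complexity and Hausdorff dimension.

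The closest results to ours are two that reach beyond the leading term. Csiszár and Shields (2004) assume an estimate with mean square error at most $c(\theta)/n$. They obtain a bounded remainder for each $n$, outside a set of small measure that may depend on $n$. Clarke and Barron (1990) find the constant term at each fixed parameter, for Bayes mixtures of smooth i.i.d. models. Together these might suggest that the remainder in (1.1) is always bounded. It is not: the small exceptional sets can move with $n$ so as to cover almost every parameter infinitely often.

Our first result is a lower bound whose remainder is an explicit truncated moment of the estimation error. A companion bound shows that Rissanen's own assumptions give $(1+o(1))\log\log n$. Both hold for all large $n$, and both measure the exceptional set in every Hausdorff dimension.

The second result is a set of constructions that attain these remainders. They show that the $k$th moment of the error is the threshold for a bounded remainder, and that the loss of $\log\log n$ occurs under Rissanen's assumptions. As far as we know, neither the remainders nor the threshold have been identified before.

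Third, when the $k$th moment condition holds, we derive the constant term from the limiting covariance of an estimate alone. For i.i.d. observations the moment condition can be dropped.

**2. Redundancy and estimation errors.** The observations $x^n=x_1,\dots,x_n$ take values in a standard Borel space with a $\sigma$-finite measure. A *class* is a family of densities $f_\theta(x^n)$, jointly measurable in $\theta$ and $x^n$, which for each $\theta$ define a random process $P_\theta$. The parameter ranges over a Borel set $\Omega\subset\mathbb R^k$. A *code* is any sequence of densities $g(x^n)$ that defines a random process. Its mean redundancy is

$$D_n(\theta)=E_\theta\log\frac{f_\theta(x^n)}{g(x^n)}\in[0,\infty].$$

This is a Borel function of $\theta$, and by the chain rule it is nondecreasing in $n$.

Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\mathcal H^s$ is $s$-dimensional Hausdorff measure. Thus the $\mathcal H^k$-null sets are the Lebesgue null sets. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on $\theta$, the class and the code.

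By *Rissanen's condition* we mean that there are estimates $\hat\theta_n=\hat\theta_n(x^n)$ such that $\sqrt n(\hat\theta_n-\theta)$ has a normal limit law under each $P_\theta$, and

$$P_\theta\{\sqrt n\,\|\hat\theta_n-\theta\|\ge C_0\log n\}\le\delta(n)\ \text{ for all }\theta,\qquad \sum_n\delta(n)<\infty. \tag{2.1}$$

The constant $C_0$ accommodates an arbitrary choice of norm.

Our other condition describes the errors through a random variable $\xi\ge1$. A class satisfies *condition* $T(\xi)$ if $\Omega$ is the union of an increasing sequence of Borel sets $A$, for each of which there are estimates $\tilde\theta_n$ and a constant $c>0$ with

$$P_\theta\{\sqrt n\,\|\tilde\theta_n-\theta\|>cr\}\le P\{\xi>r\},\qquad \theta\in A,\quad r>0,\quad n\ge c. \tag{2.2}$$

The remainder will be expressed by the truncated moment

$$\Phi_s(v)=E\min(\xi^s,v),\qquad v\ge1.$$

This function is nondecreasing and at least 1, and

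$$P\{\xi^s>v\}\le\Phi_s(v)/v,\qquad \Phi_s(\lambda v)\le\lambda\Phi_s(v)\quad(\lambda\ge1). \tag{2.3}$$

Throughout, $\psi$ denotes a nondecreasing function from $[0,\infty)$ to $[1,\infty)$.

EXAMPLE 1. Suppose that $\sup_nE_\theta(\sqrt n\|\tilde\theta_n-\theta\|)^\alpha<\infty$ for each $\theta$, where $\alpha>0$. By Markov's inequality, $T(\xi)$ holds with $P\{\xi>r\}=r^{-\alpha}$ for $r\ge1$. Then $\Phi_s(v)$ is bounded if $\alpha>s$, equals $1+\log v$ if $\alpha=s$, and has the exact order $v^{1-\alpha/s}$ if $\alpha<s$.

**3. Lower bounds.** The principal case of the next two theorems is $s=k$, which gives statements for almost every parameter.

THEOREM 1. *Let the class satisfy $T(\xi)$ with $E\log\xi<\infty$. Let $0<s\le k$ and $\int_0^\infty dx/\psi(x)<\infty$. Then for every code, and all $\theta$ outside an $\mathcal H^s$-null set,*

$$D_n(\theta)\ge\frac s2\log n-\log\Phi_s\big(\psi(\log n)\big)-O(1). \tag{3.1}$$

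*In particular, the remainder is bounded if $E\xi^s<\infty$.*

THEOREM 2. *Let $0<s\le k$.*

(a) *Suppose that (2.1) holds and that $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability under each $P_\theta$, as is the case under Rissanen's condition. Then for every code, and all $\theta$ outside an $\mathcal H^s$-null set,*

$$D_n(\theta)\ge\frac s2\log n-(1+o(1))\log\log n. \tag{3.2}$$

(b) *Suppose only that $P_\theta\{\|\hat\theta_n-\theta\|>n^{\varepsilon-1/2}\}\to0$ for all $\theta$ and $\varepsilon>0$. Then the same holds with the remainder $o(\log n)$.*

Both theorems are proved in Appendix A.

DISCUSSION. Theorem 2(a) with $s=k$ sharpens (1.1). The only assumption added is measurability in $\theta$, while compactness and asymptotic normality are dropped. Part (b) with $s=k$ is a first-order statement close to those already known. We include it because, for smaller $s$, it shows that the parameters with $\liminf D_n(\theta)/\log n<s/2$ form an $\mathcal H^s$-null set.

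The truncated moment has a simple meaning. At almost every parameter, no code improves on the uniform mixture by more than a constant, so it suffices to consider that mixture. It does unusually well at $\theta$ when many other parameters produce data that resemble data from $P_\theta$. A parameter at distance $r/\sqrt n$ can do so with probability at most about $P\{\xi>r\}$. Adding these contributions up to distance $R/\sqrt n$ gives the factor $\Phi_k(R^k)$.

Contributions from farther away can matter only on a set of measure about $R^{-k}$. There are about $\log n$ essentially different sample sizes up to $n$, so the Borel–Cantelli lemma places the cutoff near $R^k=\log n$.

**4. Attainment of the bounds.** The imitation just described can occur, and to the extent that the tail condition permits.

THEOREM 3. *For $0<s\le k$ there is a compact set $\Omega_s\subset\mathbb R^k$, with $\Omega_k=[0,1]^k$, that has the following property. In each case below there are a class on $\Omega_s$ and a code for which the displayed inequality holds for infinitely many $n$, at every $\theta$ in a set of positive $\mathcal H^s$-measure. For $s=k$ this set has full measure in the cube.*

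(a) *Suppose that $P\{\xi>2r\}\le\beta P\{\xi>r\}$ for some $\beta<1$ and all large $r$, and that $\int_0^\infty dx/\psi(x)=\infty$. The class satisfies $T(\xi)$, and*

$$D_n(\theta)\le\frac s2\log n-\log\Phi_s\big(\psi(\log n)\big)+O(1).$$

(b) *Suppose that $E\xi^s=\infty$. The class consists of stationary ergodic processes and satisfies $T(\xi)$, and*

$$D_n(\theta)\le\frac s2\log n-\log\Phi_s(\log n)+\frac s2\log\log\Phi_s(\log n)+O(1).$$

(c) *Let $s=k$. The class consists of stationary ergodic processes and satisfies Rissanen's condition for every $C_0>0$, and*

$$D_n(\theta)\le\frac k2\log n-\log\log n+O(\log\log\log n).$$

(d) *Let $s=k$. The class has estimates with $\sup_{\theta,n}E_\theta(\sqrt n\|\tilde\theta_n-\theta\|)^k<\infty$, and*

$$D_n(\theta)\le\frac k2\log n-\log\log\log n+O(1).$$

*In* (a) *and* (b)*, inequality (2.2) holds with one constant $c$ for all $\theta$ and $n$.*

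The constructions are in Appendix B.

DISCUSSION. By Theorem 2(a), the class and code in (c) satisfy

$$\liminf_{n\to\infty}\frac{D_n(\theta)-(k/2)\log n}{\log\log n}=-1$$

almost everywhere. This settles the second-order term under Rissanen's condition. Its coefficient does not depend on $k$.

Now let $E\log\xi<\infty$ and take $\psi(x)=x\log^2x$ for large $x$. By (2.3), Theorems 1 and 3(b) identify the worst-case remainder under $T(\xi)$ as $\log\Phi_s(\log n)$, to within $O(\log\log\log n)$. For arbitrary $\xi$, they also show that $T(\xi)$ guarantees a bounded remainder if and only if $E\xi^s<\infty$.

Part (a) is more precise than (b), but it uses nonstationary processes and needs a polynomially decreasing tail. We do not claim an exact integral test for other tails. All four classes are built for the purpose, and none is smooth in $\theta$.

EXAMPLE 2. Let $P\{\xi>r\}=r^{-\alpha}$ for $r\ge1$. If $\alpha>s$, the remainder is bounded. If $\alpha=s$, the worst-case remainder is $\log\log\log n+O(1)$: take $\psi(x)=1+x^2$ in Theorem 1 and $\psi(x)=1+x$ in Theorem 3(a). If $\alpha<s$, the inequality

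$$D_n(\theta)\ge\frac s2\log n-\Big(1-\frac\alpha s\Big)\log\psi(\log n)-O(1)$$

holds outside an $\mathcal H^s$-null set, for all classes satisfying $T(\xi)$ and all codes, *if and only if* $\int_0^\infty dx/\psi(x)<\infty$. For necessity, suppose that the integral diverges. Apply Theorem 3(a) to $\psi_1(x)=\psi(x)(1+\int_0^x dy/\psi(y))$, whose reciprocal is still not integrable although $\psi_1/\psi\to\infty$.

EXAMPLE 3. Under the mean square condition $E_\theta\|\tilde\theta_n-\theta\|^2\le c(\theta)/n$ of Csiszár and Shields, the worst-case remainder at almost every parameter is

$$O(1)\ \ (k=1),\qquad \log\log\log n+O(1)\ \ (k=2),\qquad \Big(1-\frac2k+o(1)\Big)\log\log n\ \ (k\ge3).$$

These remainders are valid by Examples 1 and 2. The second is attained by Theorem 3(d). The third is attained by Theorem 3(b) with $P\{\xi>r\}=r^{-2}(1+\log r)^{-2}$, for which $E\xi^2<\infty$.

**5. The constant term.** When the $k$th moment is finite, a limit law for the estimates gives the constant as well.

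THEOREM 4. *Let the class satisfy $T(\xi)$ with $E\xi^k<\infty$. Suppose that for some estimates $\hat\theta_n$, not necessarily those in (2.2), and almost every $\theta$, the law of $\sqrt n(\hat\theta_n-\theta)$ under $P_\theta$ tends to $N(0,\Sigma(\theta))$ with $\Sigma(\theta)$ nonsingular. For any code, define $w(\theta)\in[0,\infty]$ by*

$$\liminf_{n\to\infty}\Big[D_n(\theta)-\frac k2\log\frac n{2\pi e}+\frac12\log\det\Sigma(\theta)\Big]=-\log w(\theta). \tag{5.1}$$

*Then $\int_\Omega w(\theta)\,d\theta\le1$.*

THEOREM 5. *Let the observations be i.i.d. under each $P_\theta$, and let $\sqrt n(\hat\theta_n-\theta)$ be bounded in probability under each $P_\theta$ for some estimates $\hat\theta_n$. Then $T(\xi)$ holds for a variable $\xi$ with all moments finite. Consequently the remainder in Theorem 1 is bounded, and the first assumption of Theorem 4 is satisfied.*

Appendix C contains the proofs.

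DISCUSSION. Theorem 4 is a Kraft inequality for the constant terms. Under the regularity conditions of Clarke and Barron (1990), the mixture with a continuous positive prior density $w$ satisfies (5.1), with $\Sigma$ the inverse Fisher information. Hence the constant cannot be improved.

Bounding the *average* redundancy by the entropy of an estimate is a familiar device; see Brunel and Nadal (1998). Here the lower limit is taken at each parameter before integrating, and Theorem 3(c) shows that the central limit theorem alone does not permit this. Theorem 5 explains why the examples of Section 4 need dependence: with i.i.d. data, the tails of an estimate can be improved by splitting the sample.

## APPENDIX A

In the appendices, $C$ denotes a constant that may change from line to line. Let $u(x^n)\ge0$ be integrable, and let $h(x^n)$ be positive and bounded, with $E_\theta|\log h|<\infty$. Jensen's inequality, applied to $hu/f_\theta$, gives

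$$E_\theta\log(f_\theta/u)\ge E_\theta\log h-\log\int hu. \tag{A.1}$$

We use Frostman's lemma (Mattila, 1995, Theorem 8.8): a Borel set of positive $\mathcal H^s$-measure contains the compact support of a finite nonzero measure $\nu$ such that

$$\nu\{\eta:\|\eta-z\|\le r\}\le r^s\quad\text{for all }z\text{ and }r>0. \tag{A.2}$$

The exceptional sets in Theorems 1 and 2 are Borel. It therefore suffices to prove the bounds $\nu$-almost everywhere, for each such $\nu$ supported in $\Omega$. In Theorem 1 we may further take the support to lie in one of the sets $A$ of (2.2).

Put $K(y)=(1+y)^{-s-1}$. Summing (A.2) over dyadic shells gives

$$\int K(a\|z-\eta\|)\,\nu(d\eta)\le Ca^{-s}\quad\text{for all }z\text{ and }a>0. \tag{A.3}$$

The following lemma is a version in the mean of the martingale comparison with a mixture used by Dawid (1984) and Barron (1985).

LEMMA 1. *Let $\nu$ be a finite nonzero measure on $\Omega$. Put $\bar f=\int f_\eta\,\nu(d\eta)$ and $\bar D_n(\theta)=E_\theta\log(f_\theta/\bar f)$. For every code there is a function $w_\nu\ge0$ with $\int w_\nu\,d\nu\le1$ such that, for $\nu$-almost every $\theta$,*

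$$D_n(\theta)=\bar D_n(\theta)-b_n(\theta),\qquad \sup_n b_n(\theta)<\infty,\qquad \limsup_n b_n(\theta)\le\log w_\nu(\theta).$$

PROOF. Let $M=\int P_\eta\,\nu(d\eta)$ and $L_n=g(x^n)/\bar f(x^n)$. The ratio is defined $M$-almost everywhere, and hence $P_\theta$-almost surely for $\nu$-almost every $\theta$. Since $g$ defines a process, $L_n$ is a nonnegative supermartingale under the normalized $M$, and $\int L_n\,dM\le1$.

The maximal inequality gives $M\{\sup_nL_n>e^y\}\le e^{-y}$. Thus $\int\sup_n\log^+L_n\,dM\le1$, and $E_\theta\sup_n\log^+L_n<\infty$ for $\nu$-almost every $\theta$. Also, $L_n$ converges $M$-almost everywhere to some $L$ with $\int L\,dM\le1$.

Put $b_n(\theta)=E_\theta\log L_n$ and $w_\nu(\theta)=E_\theta L$. The first two assertions follow at once. The reverse Fatou lemma and Jensen's inequality give $\limsup b_n(\theta)\le E_\theta\log L\le\log w_\nu(\theta)$. □

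PROOF OF THEOREM 1. First let $n=4^j\ge c$, and put

$$a=2^j/c,\qquad R=\psi(j)^{1/s},\qquad h_\theta=K(a\|\tilde\theta_n-\theta\|).$$

By (2.2), $E_\theta\log h_\theta\ge-(s+1)E\log(1+\xi)>-\infty$. Hence (A.1) gives

$$\bar D_n(\theta)\ge-C-\log\int E_\eta h_\theta\,\nu(d\eta). \tag{A.4}$$

Write the integral as $U_j(\theta)+V_j(\theta)$. In $U_j$ the expectation is restricted to the event $a\|\tilde\theta_n-\eta\|\le R$, and in $V_j$ to its complement.

To bound $U_j$, let $y=a\|\eta-\theta\|/2$. If $a\|\tilde\theta_n-\theta\|\ge y$, then $h_\theta\le K(y)$. Otherwise $a\|\tilde\theta_n-\eta\|>y$. Since $h_\theta\le1$, the restricted expectation is at most

$$K(y)+P_\eta\{y<a\|\tilde\theta_n-\eta\|\le R\}\le K(y)+P\{\min(\xi,R)>y\}.$$

Integrate over $\eta$, using (A.3) for the first term and (A.2) for the second. For every $\theta$ this gives

$$U_j(\theta)\le Ca^{-s}+(2/a)^sE\min(\xi,R)^s\le C\,2^{-js}\Phi_s(\psi(j)). \tag{A.5}$$

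To bound $V_j$, integrate over $\theta$ first. By (A.3), (2.2) and (2.3),

$$\int V_j\,d\nu\le Ca^{-s}\nu(\Omega)P\{\xi>R\}\le C\,2^{-js}\,\frac{\Phi_s(\psi(j))}{\psi(j)}.$$

Because $\sum1/\psi(j)<\infty$, the series $\sum_j2^{js}V_j(\theta)/\Phi_s(\psi(j))$ converges for $\nu$-almost every $\theta$. Its terms are then bounded, so (A.4) and (A.5) yield

$$\bar D_{4^j}(\theta)\ge js\log2-\log\Phi_s(\psi(j))-O(1).$$

By Lemma 1 the same holds for $D_{4^j}(\theta)$. Finally, if $4^j\le n<4^{j+1}$, then $D_n\ge D_{4^j}$, $j\le\log n$, and $js\log2\ge(s/2)\log n-s\log2$. This proves (3.1). □

PROOF OF THEOREM 2. Clip the coordinates of $\hat\theta_n$ so that it lies in a fixed cube containing the support of $\nu$. For $\theta$ in that support, this does not increase the error. Choose $n_j\in[4^j,4^{j+1})$. In case (a), let $n_j$ minimize $\delta(n)$ on that range, so that $\delta(n_j)\le C4^{-j}$. Put

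$$Z_j=\sqrt{n_j}\,\|\hat\theta_{n_j}-\theta\|\le C2^j,\qquad h_\theta=K(Z_j).$$

By (A.3), $\int(\int h_\theta g)\,\nu(d\theta)\le Cn_j^{-s/2}$. Since $\sum 1/(j\log^2j)<\infty$, it follows as above that $\int h_\theta g\le n_j^{-s/2}j\log^2j$ for $\nu$-almost every $\theta$ and all large $j$. Then (A.1) gives

$$D_{n_j}(\theta)\ge\frac s2\log n_j-\log(j\log^2j)-(s+1)E_\theta\log(1+Z_j). \tag{A.6}$$

In case (a), for every $\rho>0$ the last expectation is at most

$$\log(1+\rho)+P_\theta\{Z_j>\rho\}\log(1+C_0\log n_j)+\delta(n_j)\log(1+C2^j).$$

As $Z_j$ is bounded in probability, the expectation is $o(\log j)$. In case (b), it is at most $\log(1+n_j^\varepsilon)+o(1)\log(1+C2^j)$ for every $\varepsilon>0$, and so it is $o(j)$.

For $4^{j+1}\le n<4^{j+2}$ we have $D_n\ge D_{n_j}$, $\log n_j=\log n+O(1)$ and $\log j=\log\log n+O(1)$. Both claims now follow from (A.6). □

## APPENDIX B

We first describe the parameter set. Put $B=2^k$ and $\gamma=2^{-k/s}$, so that $\gamma\le1/2$ and $\gamma^{-s}=B$. Let $\Omega_s$ consist of the points

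$$\theta=(1-\gamma)\sum_{u\ge1}\gamma^{u-1}d_u,\qquad d_u\in\{0,1\}^k.$$

We call the vectors $d_u$ digits, and write $\theta[N]$ for the expansion truncated after $N$ terms. It increases coordinatewise to $\theta$, and $\|\theta-\theta[N]\|\le\gamma^N$.

Let $\nu$ be the law of $\theta$ when the digits are independent and uniform. For $s=k$ it is Lebesgue measure on the cube, and we fix a Borel choice of digits on the null set where they are ambiguous. Prescribing $N$ digits confines $\theta$ to one of $B^N$ cubes of side $\gamma^N$, which have disjoint interiors and mass $\gamma^{sN}$ each. Hence a ball of radius $r$ has mass at most $Cr^s$, and every set of $\nu$-measure one has positive $\mathcal H^s$-measure. We always use the code $g=\int f_\eta\,\nu(d\eta)$, and prove the claims for $\nu$-almost every $\theta$.

In parts (a)–(c) the observations are

$$x_t=\theta[N_t], \tag{B.1}$$

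where the $N_t$ are unobserved nonnegative random integers whose joint law does not depend on $\theta$. The alphabet is countable. The estimate $\tilde\theta_n$ is the coordinatewise maximum of $x_1,\dots,x_n$, which equals $\theta[\max_{t\le n}N_t]$. The next lemma exploits the fact that withheld digits look like zeros.

LEMMA 2. *In the class (B.1), suppose that the digits $d_{a+1},\dots,d_j$ of $\theta$ vanish. Let $G$ be a random variable with values in $\{0,\dots,j-a\}$, independent of $(\min(N_t,a))_{t\le n}$, such that $N_t\le j-G$ for all $t\le n$. Then*

$$D_n(\theta)\le j\log B-\log EB^G.$$

*The case $a=j$, $G=0$ is allowed.*

PROOF. Fix $x^n$, and let $S$ be the event that $\theta[N_t]=x_t$ for all $t\le n$. Since $\theta[N_t]=\theta[\min(N_t,a)]$, this event is independent of $G$. On $S$, every $\eta$ that shares its first $j-G$ digits with $\theta$ also produces $x^n$, and these $\eta$ have mass $B^{G-j}$. Therefore

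$$g(x^n)\ge E[1_SB^{G-j}]=f_\theta(x^n)B^{-j}EB^G.\qquad\square$$

Except in part (c), we use the times $p_j=2^{\lfloor2jk/s\rfloor}$. They satisfy $p_j\le\gamma^{-2j}$ and $j\log B=(s/2)\log p_j+O(1)$.

PROOF OF THEOREM 3(a). Put $\tau_i=P\{\xi>\gamma^{-i}\}$. The tail assumption gives $\sum_{i\ge m}\tau_i\le C\tau_m$ for all $m\ge1$. Choose $c_1>0$ so that $\sigma_i=c_1\tau_i$ satisfies $\sum_{i\ge m}\sigma_i\le\tau_m/2$.

Let $\Delta_1,\Delta_2,\dots$ be independent nonnegative integer delays with $P\{\Delta_u\ge i\}=\sigma_i$ for $i\ge1$. For $p_j\le t<p_{j+1}$, let $N_t$ be the largest $N\le j$ such that $u+\Delta_u\le j$ for all $1\le u\le N$. The sequence $N_t$ is nondecreasing.

Let $p_j\le n<p_{j+1}$. If $j-N_n\ge m\ge1$, then $\Delta_{j-i+1}\ge i$ for some $i$ with $m\le i\le j$. This has probability at most $\tau_m$. Moreover,

$$\sqrt n\,\|\tilde\theta_n-\theta\|\le\gamma^{-1}\gamma^{-(j-N_n)}.$$

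For $r\ge1$, take the least $m$ with $\gamma^{-m}>r$. Then $\tau_m\le P\{\xi>r\}$, which proves (2.2) with $c=\gamma^{-1}$. For $r<1$ that inequality is trivial.

Now suppose that $d_{a+1}=\dots=d_{a+l}=0$, and put $j=a+l$ and $n=p_j$. Let $G$ be the largest $i\in\{1,\dots,l\}$ with $\Delta_{j-i+1}\ge i$, or 0 if there is none. Then $N_n\le j-G$. The variable $G$ depends only on $\Delta_{a+1},\dots,\Delta_j$, whereas $\min(N_t,a)$ depends only on $\Delta_1,\dots,\Delta_a$. Thus Lemma 2 applies.

For $1\le i\le l$ we have $P\{G=i\}=\sigma_i\prod_{i<i'\le l}(1-\sigma_{i'})\ge\sigma_i/2$. Hence

$$\Phi_s(B^l)=\int_0^{B^l}P\{\xi^s>v\}\,dv\le B+\sum_{i=1}^{l-1}B^{i+1}\tau_i\le C\,EB^G,$$

and consequently

$$D_n(\theta)\le\frac s2\log n-\log\Phi_s(B^l)+C. \tag{B.2}$$

It remains to find long enough runs of zeros. This is a question of the kind studied by Erdős and Révész (1977), and we give a direct argument. Put $\kappa=4\log(1/\gamma)$, and let $\lambda_a$ be the least positive integer with $B^{\lambda_a}\ge\psi(\kappa a)$. Then $\sum_aB^{-\lambda_a}=\infty$, and the sum still diverges when restricted to those $a$ with $\lambda_a\le a$. For such $a$, let

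$$F_a=\{d_a\ne0,\ d_{a+1}=\dots=d_{a+\lambda_a}=0\}.$$

For $a<a'$, the events $F_a$ and $F_{a'}$ are disjoint if $a'\le a+\lambda_a$, and independent under $\nu$ otherwise. So $\sum\nu(F_a)=\infty$ and $\nu(F_a\cap F_{a'})\le\nu(F_a)\nu(F_{a'})$. By the Borel–Cantelli lemma of Erdős and Rényi (1959), these two properties imply that almost surely infinitely many $F_a$ occur.

On $F_a$, apply (B.2) with $l=\lambda_a$. Since $\log n\le\log p_{2a}\le\kappa a$, we have $B^l\ge\psi(\log n)$, and the claim follows. □

The remaining parts use disjoint windows of digits. Put

$$l_i=\lceil\log_B((i+2)\log(i+2))\rceil,\qquad j_0=0,\qquad j_i=l_1+\dots+l_i,$$

and call $\{j_{i-1}+1,\dots,j_i\}$ window $i$. Both $j_i$ and $B^{l_i}$ have the exact order $i\log i$. In particular $\sum B^{-l_i}=\infty$. By independence, $\nu$-almost every $\theta$ has infinitely many windows in which all digits vanish.

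PROOF OF THEOREM 3(b) AND (c). We begin with a common construction. It uses powers of two $1=p_0<p_1<\cdots$ and random variables $H_i$ with values in $\{0,\dots,l_i\}$, such that $\Lambda_i=\log EB^{H_i}\to\infty$.

Let $\omega$ be a uniformly distributed 2-adic integer. For $t\in\mathbb Z$, let $v_t$ be the largest $j$ such that $p_j$ divides $\omega+t$; it is almost surely finite. The times with $v_t>j_i$ cut $\mathbb Z$ into blocks of length $q_i=p_{j_i+1}$, each beginning at such a time. Attach a copy of $H_i$ to each block, all copies being independent of one another and of $\omega$. Let $H_i(t)$ be the copy attached to the block containing $t$. Define $N_t=0$ if $v_t=0$, and

$$N_t=\min\{v_t,\ j_i-H_i(t)\}\quad\text{if }v_t\text{ lies in window }i.$$

For fixed $I$, the process $(\omega+t\bmod q_I,H_1(t),\dots,H_I(t))$ is a concatenation of i.i.d. blocks of length $q_I$ with a uniform phase. It is therefore stationary and ergodic. These properties pass to the increasing limit over $I$, and then to its factor $x_t=\theta[N_t]$.

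To bound the estimation error, let $p_j\le n<p_{j+1}$ with $j$ in window $i$. Some $t\in[1,n]$ has $v_t\ge j$. Take the first such $t$, and let $i'\ge i$ be the window containing $v_t$. Both $t$ and $i'$ are determined by $\omega$. We have $N_t\ge j-H_{i'}(t)$ and $N_t\ge j_{i'-1}\ge j-l_i$. Hence

$$\|\tilde\theta_n-\theta\|\le\gamma^{\,j-\min(H,\,l_i)}, \tag{B.3}$$

where $H=H_{i'}(t)$ has the law of $H_{i'}$ given $\omega$. For $n<p_1$ the error is at most 1.

To bound the redundancy, suppose that the digits of $\theta$ vanish in window $i$, with $i$ large. Put $n=\lfloor q_i/\Lambda_i\rfloor$ and $V=\max_{1\le t\le n}v_t$. For $m\ge1$,

$$P\{V\ge j_i+m\}\le n/p_{j_i+m}\le2^{1-m}/\Lambda_i.$$

By joint convexity of relative entropy, $D_n(\theta)$ is at most the mean over $\omega$ of the redundancy obtained when both $f_\theta$ and $g$ are conditioned on $\omega$.

If $V\le j_i$, the times $1,\dots,n$ lie in a single block for window $i$. Put $G=H_i(1)$, so that $N_t\le j_i-G$ for $t\le n$. Given $\omega$, the variables $\min(N_t,j_{i-1})$ involve only copies of $H_1,\dots,H_{i-1}$. Lemma 2 therefore bounds the conditional redundancy by $j_i\log B-\Lambda_i$. If $V>j_i$, the trivial case of the lemma bounds it by $V\log B$. Thus

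$$D_n(\theta)\le j_i\log B+E(V-j_i)^+\log B-P\{V\le j_i\}\Lambda_i\le j_i\log B-\Lambda_i+O(1). \tag{B.4}$$

*Part* (b). Keep $p_j=2^{\lfloor2jk/s\rfloor}$, and let $H_i=\min\{l_i,\lfloor\log\xi/\log(1/\gamma)\rfloor\}$. Then $\gamma^{-H_i}\le\xi$, so (B.3) gives (2.2) with $c=\gamma^{-1}$. Also,

$$\Phi_s(B^{l_i})/B\le EB^{H_i}\le\Phi_s(B^{l_i}),$$

so $\Lambda_i\to\infty$ because $E\xi^s=\infty$. In (B.4), $\log n$ has the same order as $j_i$, and hence as $B^{l_i}$. By (2.3), $\Lambda_i=\log\Phi_s(\log n)+O(1)$. Finally,

$$j_i\log B=\frac s2\log q_i+O(1)=\frac s2\log n+\frac s2\log\Lambda_i+O(1).$$

Substitution in (B.4) proves (b).

*Part* (c). Here $\gamma=1/2$. Take instead

$$p_j=2^{\lfloor2j-\log_2\log(j+2)\rfloor},$$

which increases strictly from $p_0=1$ and has the exact order $4^j/\log j$. Let $H_i=l_i$ with probability $1/l_i$, and $H_i=0$ otherwise. In (B.4) we then have

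$$\Lambda_i=\log j_i+O(\log\log j_i),\qquad j_i\log B=\frac k2\log n+O(\log\log j_i),$$

and $\log j_i=\log\log n+O(1)$. This gives the stated redundancy.

We still have to verify Rissanen's condition. Let $p_j\le n<p_{j+1}$, with $j$ large and in window $i$. By (B.3), $\sqrt n\|\tilde\theta_n-\theta\|\le C/\sqrt{\log j}$ with probability at least $1-1/l_i$. Thus the normalized error tends to zero in probability. Moreover, almost surely and uniformly in $\theta$,

$$\sqrt n\,\|\tilde\theta_n-\theta\|\le\frac{C2^{l_i}}{\sqrt{\log j}}\le\frac{Cj}{\sqrt{\log j}}=o(\log n).$$

Append to each observation an independent standard normal vector $z_t\in\mathbb R^k$. The process remains stationary and ergodic, because the $z_t$ can be included in the i.i.d. blocks. Both $f_\theta$ and $g$ acquire the same factor, so $D_n$ is unchanged.

The estimate $\hat\theta_n=\tilde\theta_n+n^{-1}\sum_{t\le n}z_t$ obeys the central limit theorem. For large $n$, the probability in (2.1) is at most $P\{\|z_1\|\ge(C_0/2)\log n\}$, which is summable. □

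PROOF OF THEOREM 3(d). Here $\gamma=1/2$ and $p_j=4^j$. Define $m_i(\theta)$ so that the first nonzero digit in window $i$ has position $j_i-m_i(\theta)+1$, with $m_i(\theta)=0$ if there is none. Under $P_\theta$, declare window $i$ withheld with probability $B^{-m_i(\theta)}$, independently over $i$. Put $x_t=0$ for $t<4$. For $4^j\le t<4^{j+1}$ with $j$ in window $i$, put $x_t=\theta[j_{i-1}]$ if the window is withheld, and $x_t=\theta[j]$ otherwise.

Take $\tilde\theta_n=x_n$. Its normalized error is at most $2^{m_i(\theta)+1}$ when the current window is withheld, and at most 2 otherwise. The $k$th moment is therefore at most $2^{k+1}$.

Suppose that the digits of $\theta$ vanish in window $i$, and let $n=4^{j_i}$. If $\eta$ shares its first $j_{i-1}$ digits with $\theta$ and $m_i(\eta)=m\ge1$, then $f_\eta(x^n)\ge B^{-m}f_\theta(x^n)$. These $\eta$ have mass $(B-1)B^{m-j_i-1}$. Summing over $m=1,\dots,l_i$ gives

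$$g(x^n)\ge l_i(1-1/B)B^{-j_i}f_\theta(x^n).$$

Since $B^{j_i}=n^{k/2}$ and $l_i$ has the exact order $\log\log n$, the claim follows. □

## APPENDIX C

PROOF OF THEOREM 4. Consider compact sets $A$ with three properties: $A$ lies in one of the sets in (2.2); $\Sigma$ is continuous on $A$; and the convergence to $N(0,\Sigma(\theta))$ is uniform on $A$ in a metric for weak convergence. By the theorems of Lusin and Egorov, an increasing sequence of such sets exhausts each set in (2.2) up to a null set. It therefore suffices to show that $\int_Aw\le1$ for each such $A$ of positive measure.

Let $\nu$ be Lebesgue measure on $A$, and fix $\theta\in A$. Let $\varphi$ be the density of $N(0,\Sigma(\theta))$, and let $\mathsf H=\frac12\log\det(2\pi e\Sigma(\theta))$ be its entropy. For $\varepsilon>0$ and $\rho\ge1$, put $J(y)=\min\{1,(\rho/y)^{k+1}\}$ and

$$h=\big[\varphi(\sqrt n(\hat\theta_n-\theta))+\varepsilon\big]\,J\big(\sqrt n\|\tilde\theta_n-\theta\|/c\big).$$

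The function $\log(\varphi+\varepsilon)$ is bounded and continuous, and it exceeds $\log\varphi$. Weak convergence and (2.2) therefore give

$$\liminf E_\theta\log h\ge-\mathsf H-(k+1)E\log^+(\xi/\rho). \tag{C.1}$$

With $\eta=\theta+v/\sqrt n$, we have

$$n^{k/2}\int h\bar f=\int_{\mathbb R^k}1_A(\eta)\,E_\eta h\,dv.$$

The triangle inequality argument used for (A.5) shows that, for $\eta\in A$ and $n\ge c$,

$$E_\eta J\big(\sqrt n\|\tilde\theta_n-\theta\|/c\big)\le I(v):=J\Big(\frac{\|v\|}{2c}\Big)+P\Big\{\xi>\frac{\|v\|}{2c}\Big\}.$$

The function $I$ is integrable because $E\xi^k<\infty$. So the integrand $1_A(\eta)E_\eta h$ is dominated by the integrable function $(\max\varphi+\varepsilon)I(v)$.

For fixed $v$, write $\sqrt n(\hat\theta_n-\theta)=\sqrt n(\hat\theta_n-\eta)+v$. By the uniform convergence and the continuity of $\Sigma$ on $A$, the upper limit of the integrand is at most $\int\varphi(y+v)\varphi(y)\,dy+\varepsilon I(v)$. The reverse Fatou lemma yields

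$$\limsup n^{k/2}\int h\bar f\le1+\varepsilon\int I. \tag{C.2}$$

Insert (C.1) and (C.2) into (A.1), and let first $\varepsilon\to0$ and then $\rho\to\infty$. We obtain

$$\liminf\Big[\bar D_n(\theta)-\frac k2\log n+\mathsf H\Big]\ge0.$$

By Lemma 1, $w\le w_\nu$ almost everywhere on $A$. Hence $\int_Aw\le1$. □

PROOF OF THEOREM 5. We combine the median device of Nemirovsky and Yudin (1983) with the intersection of confidence regions used by Devroye, Lerasle, Lugosi and Oliveira (2016). The Borel sets

$$A_m=\big\{\theta\in\Omega:\|\theta\|\le m,\ P_\theta\{\sqrt n\|\hat\theta_n-\theta\|>m\}\le\tfrac18\text{ for all }n\ge m\big\}$$

increase to $\Omega$. Fix positive integers $m$ and $n$, and put $r_b=2m^2\sqrt{b/n}$ for $b=1,2,\dots$.

For $b\le n/m$, compute the estimate on $b$ disjoint blocks of length $\lfloor n/b\rfloor$, and let $\mu_b$ be a coordinatewise median of the results. The block length is at least $\max(m,n/(2b))$. So for $\theta\in A_m$, each block estimate has error exceeding $r_b$ with probability at most $1/8$. The median has error exceeding $r_b$ only if at least half of the block estimates do. Chernoff's bound gives

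$$P_\theta\{\|\mu_b-\theta\|>r_b\}\le(\sqrt7/4)^b\le(2/3)^b.$$

For $b>n/m$, put $\mu_b=0$. The same inequality then holds because $r_b\ge m$.

Let $Q_b$ be the closed ball of radius $r_b$ about $\mu_b$. Let $b^*$ be the least $b$ for which $\bigcap_{b'\ge b}Q_{b'}$ is nonempty; it exists because all balls with $b>n/m$ contain 0. Define $\tilde\theta_n=\mu_{b^*}$.

With probability at least $1-3(2/3)^b$, the point $\theta$ lies in every $Q_{b'}$ with $b'\ge b$. In that case $b^*\le b$ and $Q_{b^*}$ meets $Q_b$, so $\|\tilde\theta_n-\theta\|\le r_{b^*}+2r_b\le3r_b$. Therefore

$$P_\theta\{\sqrt n\|\tilde\theta_n-\theta\|>6m^2\sqrt b\}\le3(2/3)^b,\qquad b\ge1.$$

This is (2.2) on $A_m$, with $c=6m^2$ and $P\{\xi>r\}=\min\{1,3(2/3)^{\lfloor r^2\rfloor}\}$. □

## REFERENCES

BARRON, A. R. (1985). *Logically Smooth Density Estimation.* Ph.D. dissertation, Stanford Univ.

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

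BRUNEL, N. and NADAL, J.-P. (1998). Mutual information, Fisher information, and population coding. *Neural Comput.* **10** 1731–1757.

CLARKE, B. S. and BARRON, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

CSISZÁR, I. and SHIELDS, P. C. (2004). Information theory and statistics: a tutorial. *Found. Trends Commun. Inform. Theory* **1** 417–528.

DAWID, A. P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147** 278–292.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

ERDŐS, P. and RÉNYI, A. (1959). On Cantor's series with convergent $\sum1/q_n$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **2** 93–109.

ERDŐS, P. and RÉVÉSZ, P. (1977). On the length of the longest head-run. In *Topics in Information Theory* 219–228. North-Holland, Amsterdam.

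MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

MERHAV, N. and FEDER, M. (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory* **41** 714–722.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

PLOBERGER, W. and PHILLIPS, P. C. B. (2003). Empirical limits for time series econometric models. *Econometrica* **71** 627–673.

RISSANEN, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080–1100.

TAKAHASHI, H. (2004). Redundancy of universal coding, Kolmogorov complexity, and Hausdorff dimension. *IEEE Trans. Inform. Theory* **50** 2727–2736.
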